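# A Multi-Epoch Memory–Sample Lower Bound for Sparse Linear Classification and Convex SplitFed Learning with Auxiliary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** In SplitFed Learning (SFL) with auxiliary networks, clients train against a small local substitute for the server-side model. We prove that every small substitute can fail, even for logistic regression on sparse, linearly separable, i.i.d. data. Fix $\alpha\in(0,1/4)$ and let $P$ be the number of server-side weights. For arbitrarily large $P$, we construct distributions with $O(P^\alpha)$ nonzero features per example, on which SFL with gradient feedback reaches any fixed error in $\tilde O(P^{1+\alpha})$ rounds. Suppose instead that an algorithm keeps $s$ bits and makes $p$ epochs in a fixed order, with $ps\le P^{1-\alpha}$. It then needs $P^{\Omega(\log P/\log\log P)}$ examples merely to distinguish these data from data on which every classifier is nearly at chance. It needs as many to train a useful client-side model, provided that the cut compresses the client's features by a large constant factor and the total server feedback is at most a small constant times $P^\alpha$ bits. The bounds use no hardness assumption and allow memory polynomially larger than an example.

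**Keywords:** SplitFed Learning; Auxiliary Networks; Convergence Theory; Memory–Sample Trade-offs; Linear Classification

## 1. Introduction

In Federated Learning [2], $m$ clients with local distributions $D_i$ solve

$$\min_{\mathbf x} f(\mathbf x),\qquad f(\mathbf x)=\frac1m\sum_{i=1}^{m}\mathbb E_{\xi\sim D_i}[f(\mathbf x;\xi)].\tag{1}$$

SFL [3] divides $\mathbf x=(\mathbf x_C,\mathbf x_S)$ between the clients and a server, because the whole model is too large for a client. To avoid waiting for the server's gradients, the methods of [4,5] train $\mathbf x_C$ through a small auxiliary network. Talebi [1] studies a variant that also returns a server gradient every $l$ rounds, and states separate stationarity bounds for the two sides. Such bounds do not say whether the assembled model solves (1). That depends on the premise that something much smaller than the server-side model can guide the clients.

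The premise looks safest when the model is linear, the loss is convex and the data are separable. The server-side weights are then a nuisance parameter, and one might hope to learn a few client-side weights without storing the rest. We show that this can be impossible with polynomially many examples. Even deciding which of two client features matters can require nearly server-sized memory, although the perceptron decides it from a nearly linear number of examples.

The main difficulty is that our examples are short. A client can store polynomially many of them, estimate the relevant server weights later, and then return to the stored examples. We hide the weights in a chain of blocks, so that each block is needed to interpret the next. We then prove that the number of examples an arbitrary algorithm can interpret falls by a polynomial factor at every block.

## 2. Related work

1. **SplitFed learning**

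   Convergence with gradient feedback on heterogeneous data is analyzed in [6]. The analyses in [1,5] treat the two local losses separately. FSL-SAGE [7] aligns the auxiliary network with the server and bounds the end-to-end gradient, up to a term measuring the auxiliary network's error.

2. **Auxiliary networks**

   Decoupled greedy learning [8] has stationarity guarantees for its local losses. Baldi and Sadowski [9] argue that information about the targets must reach the early layers. In our model the clients already see all features and labels. Recent experiments show substantial accuracy losses from auxiliary networks in SFL [10].

3. **Learning with bounded memory**

   Raz [11] proved that learning parities needs quadratic memory or exponentially many examples. Extensions cover distinguishing problems [12] and a constant or very slowly growing number of passes [13]. Those problems are hard for statistical queries, whereas ours is solved by convex SGD. For linear models there are trade-offs at high accuracy [14], bounds for short streams [15], and bounds that weaken polynomially with the sample size [16].

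   The closest construction is due to Dagan and Feldman [17], who use moment matching to show that large-margin classification is hard for non-adaptive statistical queries. Enumerating memory states turns such a result into a memory bound, but only up to about the length of one example. We know of no earlier superpolynomial sample bound for detecting separability with inverse-polynomial margin when the memory holds many examples.

4. **Proof techniques**

   Our one-sided moment matching is in the spirit of [17] and uses quadratically spaced nodes as in [18]. Approximation by nonnegative juntas comes from communication complexity [19], as does our use of hypercontractivity [20]. The layered slowdown resembles trade-offs for pebbling [21]. The new ingredients are the telescoping chain of blocks and a junta reduction that can be iterated when all examples share the same hidden weights.

## 3. SplitFed Learning Scenario

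An example is $\xi=(\mathbf a_C,\mathbf a_S,y)$, with $y\in\{\pm1\}$ and $\mathbf a_S\in\mathbb R^P$. The client compresses $\mathbf a_C$ to $z_f=\langle\mathbf x_C,\mathbf a_C\rangle$ and forwards the sparse vector $\mathbf a_S$ unchanged. The loss

$$f(\mathbf x;\xi)=\ln\big(1+e^{-y(z_f+\langle\mathbf x_S,\mathbf a_S\rangle)}\big)$$

is smooth and jointly convex. Algorithm 1 is standard SFL with one server-side copy.

**Algorithm 1** SFL with gradient feedback

```
Initialize x_C = 0 and x_S = 0
for t = 0, ..., T-1:
    Sample n clients uniformly with replacement; each copies x_C
    for each of K local steps, and each sampled client i in turn:
        Client: draw a fresh example; send z_f, a_S, y
        Server: return z_b = -y / (1 + exp(y (z_f + <x_S, a_S>)))
                x_S <- x_S - (mu / (nK)) z_b a_S
        Client: x_{C,i} <- x_{C,i} - (mu / K) z_b a_C
    Set x_C to the average of the n copies
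Output the average of the models held at the start of the T rounds
```

**Client-side procedures.** A *$(p,s,B)$-procedure* reads a sequence of i.i.d. labeled examples $p$ times in the same order and keeps $s$ bits between examples. It has unlimited computation, a clock and a free random string. It may receive messages from a server that knows the distribution and all the data. For each random string, the list of these messages and their arrival times ranges over a fixed set of size at most $2^B$.

This model covers finite-precision training with any auxiliary network, local loss and optimizer. Parallel clients can be simulated in turn by storing the broadcast parameters, a working copy and a running sum. Mini-batches, replay buffers and persistent client states also count toward $s$. Aggregation is thus part of the procedure, and the methods of [4,5] have $B=0$. Sampling fresh data is the case $p=1$.

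**The data.** Logarithms are to base 2. Fix $\alpha\in(0,1/4)$, let $M$ be a large integer, and set

$$\Lambda=\lceil\log M\rceil,\qquad L=\Big\lfloor\frac{\alpha\log M}{156\log\Lambda}\Big\rfloor,\qquad \sigma_\ell=\Lambda^{13(2L-\ell)},\qquad k_\ell=4\sigma_\ell^2,\qquad r_\ell=\Lambda\sigma_\ell$$

for $1\le\ell\le L$. Let $r_{L+1}=\Lambda^2$ and $\mathcal A_\ell=\{-r_\ell,\dots,r_\ell\}$.

There are $k=\sum_\ell k_\ell\le M^{\alpha/3}$ categorical fields, each with $M$ values. Block $\ell$ contains $k_\ell$ of the fields. The server has one weight per field–value pair and one for an offset feature, so $P=kM+1$. The client has $qd$ weights, where $1\le q,d\le P^\alpha$.

The hidden parameters are $\theta=(\theta_1,\dots,\theta_L)$, with $\theta_\ell\in\{\pm1\}^{k_\ell\times M}$, and $\tau\in[d]^q$. For $J\in[M]^{k_\ell}$, let $\theta_\ell[J]\in\{\pm1\}^{k_\ell}$ list the selected entries. For a sign vector $v$, let $h(v)=\lfloor\frac14\sum_jv_j\rfloor$. A *raw example* is generated as follows.

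1. Draw $y\in\{\pm1\}$, $c\in[q]$, $u\in\mathcal A_{L+1}^d$, and all $J_\ell\in[M]^{k_\ell}$ and $w_\ell\in\{\pm1\}^{k_\ell}$, independently and uniformly.
2. Set $A_{L+1}=u_{\tau_c}$. For $\ell=L,\dots,1$, draw $A_\ell\in\mathcal A_\ell$ from the channel $\kappa_\ell(\cdot\mid v_\ell,A_{\ell+1})$ of Lemma A1. Here $v_\ell=w_\ell\odot\theta_\ell[J_\ell]$ is the entrywise product.
3. Let $\mathbf a_S$ carry the signs $yw_\ell$ at the positions $J_\ell$, the offset $y(1-A_1)$, and zeros elsewhere. Let $\mathbf a_C\in\mathbb R^{q\times d}$ carry $yu$ in row $c$ and zeros elsewhere.

The channel usually returns $A_\ell=h(v_\ell)+A_{\ell+1}$, sometimes returns less, and almost never returns more. Let $\mathbf x^*$ have server weights $\theta/4$, offset weight $1$, and client weights $1$ at the positions $(c,\tau_c)$ and $0$ elsewhere. Then

$$y\langle\mathbf x^*,(\mathbf a_C,\mathbf a_S)\rangle\ge1+\sum_{\ell=1}^L\big(h(v_\ell)+A_{\ell+1}-A_\ell\big).\tag{2}$$

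Let $D_{\theta,\tau}$ be the raw distribution conditioned on every summand in (2) being nonnegative. Let $D^0_\theta$ be the raw distribution with $A_{L+1}$ replaced by an independent uniform element of $\mathcal A_{L+1}$.

## 4. Convergence rate analysis

Throughout, $\alpha$ and $\gamma\in(0,1/6)$ are fixed and $M$ is sufficiently large. All $o(1)$ terms are uniform in the remaining parameters.

**Assumption 1.** *(Separable data) Almost surely, $\|(\mathbf a_C,\mathbf a_S)\|\le G$ and $y\langle\mathbf x^*,(\mathbf a_C,\mathbf a_S)\rangle\ge1$, for some $\mathbf x^*$ with $\|\mathbf x^*\|^2\le P$.*

By (2), every $D_{\theta,\tau}$ satisfies Assumption 1 with $G^2=k+(r_1+1)^2+d\Lambda^4=O(P^\alpha\log^4P)$. Its examples have at most $2P^\alpha$ nonzero features, all of them integers.

**Assumption 2.** *(Client resources) The procedure has $ps\le P^{1-\alpha}$ and uses at most $P^{c_\alpha\log P/\log\log P}$ examples, where $c_\alpha=10^{-5}\alpha^2$.*

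**Assumption 3.** *(Cut and feedback) The procedure has $B\le\gamma^2q$. It outputs a client-side model $g$, which may be any function of $\mathbf a_C$ with at most $\gamma^2d$ output bits.*

### 4.1. Client-Side Lower Bounds

In this subsection all clients have the same distribution, so heterogeneity plays no role.

**Theorem 1.** *For every $\theta$, every classifier has accuracy at most $\frac12+o(1)$ on $D^0_\theta$. Nevertheless, for uniform $\theta$, every $\tau$ and every $(p,s,0)$-procedure satisfying Assumption 2,*

$$\Big|\Pr_{D_{\theta,\tau}}[\text{accept}]-\Pr_{D^0_\theta}[\text{accept}]\Big|=o(1).$$

**Corollary 1.** *Let $q=1$ and $d=2$, and let $\theta,\tau$ be uniform. A $(p,s,0)$-procedure satisfying Assumption 2 identifies the relevant client feature $\tau$ with probability at most $\frac12+o(1)$. One pass with $O(P\log P)$ bits and $\tilde O(P^{1+\alpha})$ examples identifies it with probability $1-o(1)$.*

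**Theorem 2.** *Let $\theta,\tau$ be uniform, and run a procedure satisfying Assumptions 2 and 3 on $D_{\theta,\tau}$. With probability at least $1-3\cdot2^{-\gamma^2q}$, every server-side predictor of $y$ from $(g(\mathbf a_C),\mathbf a_S)$ has accuracy below $\frac12+3\gamma$. This includes nonlinear predictors that know $\theta$ and $\tau$.*

**Corollary 2.** *Let $q=d=\lfloor P^\alpha\rfloor$. For every procedure satisfying Assumptions 2 and 3, there is a distribution $D_{\theta,\tau}$ on which the assembled model has logistic loss at least $(\frac12-3\gamma)\ln2$ with probability $1-o(1)$, although $\inf f=0$.*

### 4.2. Convergence with Server-Side Feedback

For comparison, a standard convexity argument gives the following rate.

**Theorem 3.** *Let the average of the possibly non-identical $D_i$ satisfy Assumption 1. For any $n,K\ge1$ and $\varepsilon\in(0,1)$, run Algorithm 1 with*

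$$\mu=\frac{\varepsilon}{11G^2},\qquad T=\Big\lceil\frac{17PG^2\ln^2(3/\varepsilon)}{\varepsilon^2}\Big\rceil .$$

*Its output satisfies $\mathbb Ef(\bar{\mathbf x})\le\varepsilon$. If $z_f$ is rounded to the nearest integer at inference, it takes $O(\log T)$ bits and the expected classification error is at most $3\varepsilon$.*

**Corollary 3.** *On every $D_{\theta,\tau}$, Algorithm 1 reaches any fixed positive expected error in $\tilde O(P^{1+\alpha})$ rounds, with an $O(\log P)$-bit client activation at inference.*

## 5. Discussion and Conclusions

### 5.1. Summary of Contributions

- **Linear classification:** Under Assumption 2, sparse separable data can be indistinguishable from data on which every classifier is nearly at chance.
- **Auxiliary networks:** Under Assumptions 2 and 3, every client-side procedure fails on some logistic regression problem that Algorithm 1 solves in $\tilde O(P^{1+\alpha})$ rounds.

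### 5.2. Implications

Our instances have smooth losses, unbiased gradients and bounded variance, the three properties assumed in [1]. They are also convex and homogeneous. These properties therefore cannot give an end-to-end loss bound of the form $\mathrm{poly}(P)/T^{\Omega(1)}$ for feedback-free methods with $P^{1-\alpha}$ bits of client-side state and a compressing cut. Such a guarantee needs a further assumption on the data or on the auxiliary network's accuracy.

The result has limits. The distributions are constructed, the bound is quasi-polynomial, and the constant $c_\alpha$ is small. Reshuffling between epochs is not covered. Periodic feedback, as in [1,7], is covered only while its total length satisfies Assumption 3. Some such limit is necessary, since $q\lceil\log d\rceil$ bits describe $\tau$. Whether the sample bound can be made exponential in a power of $P$ remains open.

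## Appendix A. Proofs

### Appendix A.1. Client-Side Lower Bounds

Set

$$\Delta=\Lambda^2,\quad\eta=\Lambda^{-2},\quad\varepsilon_0=2^{-2\Lambda^2},\quad b=\lfloor\sqrt{\sigma_L}\rfloor,\quad\Gamma=\lfloor\sqrt b\rfloor,$$

$$t_0=\lfloor M/k\rfloor,\qquad t_1=\lfloor t_0/\Gamma\rfloor,\qquad N=\Gamma^{\lfloor L/2\rfloor}.$$

Then $b=M^{\alpha/24-o(1)}$, $k_\ell\ge b^4$, and

$$\log N=\Big(\frac{\alpha^2}{14976}-o(1)\Big)\frac{\log^2M}{\log\log M}.$$

Hence $N\le2^{\Lambda^2/10}$, and $N$ exceeds the sample limit in Assumption 2. By padding, we assume there are exactly $N$ examples. Also $t_0\ge M^{1-\alpha/3}/2$ and $ps\le M^{1-2\alpha/3}$, so $Lps=o(t_0)$.

Norms and Fourier coefficients on the cube refer to the uniform measure.

**Lemma A1.** *(Channels) For each $\ell\le L$ there are distributions $\kappa_\ell(\cdot\mid v,a)$ on $\mathcal A_\ell$, indexed by $v\in\{\pm1\}^{k_\ell}$ and $a\in\mathcal A_{\ell+1}$, with the following properties.*

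*(a) For every $a$ and uniform $v$, the output $A$ satisfies $A\le h(v)+a$ with probability at least $1-2^{1-\Lambda^2/2}$. Equality holds with probability at least $1-6\eta$.*

*(b) Every value of $\kappa_\ell$ is at least $\varepsilon_0$.*

*(c) For all $A,a,a'$, the function $\kappa_\ell(A\mid\cdot,a)-\kappa_\ell(A\mid\cdot,a')$ is symmetric. Its Fourier coefficients vanish in degrees at most $\Delta$ and at least $k_\ell-\Delta$.*

**Proof.** Write $r=r_\ell$, $r'=r_{\ell+1}$ and $\sigma=\sigma_\ell$, so that $r'\le\sigma\Lambda^{-12}$. Let $S=8r'(\Delta+1)/\eta$. Take the nodes $z_j=r'+Sj^2$ for $0\le j\le\Delta$, with Lagrange polynomials $\mathcal L_j$.

For $a\in\mathcal A_{\ell+1}$, put $x=(a+r')/S$. Then $0\le4x\le\eta/(\Delta+1)$, and

$$\mathcal L_0(-a)=\prod_{i=1}^\Delta(1+x/i^2)\in[1,1+4x].$$

For $j\ge1$,

$$|\mathcal L_j(-a)|\le\frac{2x}{j^2}\prod_{\substack{1\le i\le\Delta\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{2x}{j^2}\cdot\frac{2(\Delta!)^2}{(\Delta-j)!\,(\Delta+j)!}\le4x.$$

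The following measure on the integers is therefore nonnegative:

$$\nu_a=(1-4\eta)\delta_{-a}+\sum_{j=0}^\Delta\Big[\frac{\eta}{\Delta+1}+(1-4\eta)\big(\mathbf 1_{j=0}-\mathcal L_j(-a)\big)\Big]\delta_{z_j}.$$

By interpolation, its moments of order at most $\Delta$ do not depend on $a$, and its mass is $1-3\eta$. Every $z$ in its support satisfies $z\ge-a$ and $|z|=O(\sigma\Lambda^{-4})$.

Write $\sum_jv_j=4h+2\pi$ with $\pi\in\{0,1\}$. Let $\beta(h,\pi)$ be the probability of this pair under uniform $v$. Define

$$\kappa^\circ(A\mid v,a)=\nu_a(h-A)\,\frac{\beta(A,\pi)}{\beta(h,\pi)}\qquad(-r<A\le r),$$

and give the remaining probability to $A=-r$.

Within $5\Lambda\sigma$ of the mean, consecutive probabilities of $\mathrm{Bin}(4\sigma^2,\frac12)$ have ratio $1+O(\Lambda/\sigma)$. So whenever $\nu_a(h-A)>0$, the displayed ratio is $\exp(O(\Lambda^{-3}))\in[1-\eta,1+\eta]$. In particular, the remaining probability is nonnegative.

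Let $\kappa_\ell$ use $\kappa^\circ$ with probability $1-2^{-\Lambda^2}$ and the uniform distribution on $\mathcal A_\ell$ otherwise. This gives (b).

By Hoeffding's inequality, $|h|\le r/2$ except with probability $2^{-\Lambda^2/2}$. For such $h$, every output of $\kappa^\circ$ is at most $h+a$, and equality has probability at least $(1-4\eta)(1-\eta)$. This gives (a).

For (c), fix $\pi$, a value $A>-r$, and a polynomial $\phi$ of degree at most $\Delta$. Then

$$\sum_h\beta(h,\pi)\,\kappa^\circ(A\mid h,\pi,a)\,\phi(h)=\beta(A,\pi)\sum_z\nu_a(z)\phi(A+z),$$

which does not depend on $a$. By subtraction, the left side is also independent of $a$ when $A=-r$. The conditional mean of a character of degree at most $\Delta$, given $(h,\pi)$, is such a polynomial in $h$. A character of degree at least $k_\ell-\Delta$ is a character of degree at most $\Delta$ times $\prod_jv_j=(-1)^\pi$. Both families of Fourier coefficients are thus independent of $a$. □

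Fix $\ell$, a value $A\in\mathcal A_\ell$, and a function $\varphi\ge0$ on $\{\pm1\}^{k_\ell}$. For a sign vector $\vartheta$, define

$$V_a(\vartheta)=\mathbb E_w\big[\varphi(w)\,\kappa_\ell(A\mid w\odot\vartheta,a)\big].$$

Call $\vartheta$ *sensitive* if $\max_aV_a(\vartheta)>(1+\varepsilon_0)\min_aV_a(\vartheta)$.

**Lemma A2.** *(One block of one example) For uniform $\vartheta$,*

$$\Pr[\vartheta\text{ is sensitive}]\,(\mathbb E\varphi)^2\le2^{-b}\,\mathbb E\varphi^2 .$$

**Proof.** We may assume $\mathbb E\varphi=1$ and $\mathbb E\varphi^2\le2^b$, since the claim is homogeneous and otherwise trivial. It then suffices to bound the probability by $2^{-b}$.

The hypercontractive inequality [22] states that

$$\sum_U(\rho-1)^{|U|}\hat\psi(U)^2\le\|\psi\|_\rho^2\qquad(1<\rho\le2).$$

Take $\rho=b/(b-1)$. If $\|\psi\|_1\le1$ and $\|\psi\|_2\le2^b$, Hölder's inequality gives $\|\psi\|_\rho\le4$. The Fourier weight of $\psi$ in degree $j$ is then at most $\min\{16b^j,4^b\}$. Multiplying $\psi$ by the full parity gives the same bound in degree $k_\ell-j$.

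Let $g_{a,a'}$ be the difference in Lemma A1(c). By symmetry and Parseval's identity, its degree-$j$ coefficients have magnitude at most $\binom{k_\ell}{j}^{-1/2}$. For $j\le k_\ell/2$ we have $\binom{k_\ell}j\ge b^{3\min\{j,b\}}$. Applying Cauchy–Schwarz in each degree gives, for every $\psi$ as above,

$$|\mathbb E[\psi\,(V_a-V_{a'})]|=\Big|\sum_U\hat\psi(U)\hat\varphi(U)\hat g_{a,a'}(U)\Big|\le2\sum_{\Delta<j\le k_\ell/2}\frac{\min\{16b^j,4^b\}}{b^{3\min\{j,b\}/2}}\le16k_\ell\, b^{-\Delta/2}<\varepsilon_0^2 .$$

The set $\{V_a-V_{a'}>\varepsilon_0^2\}$ therefore has measure below $4^{-b}$. Otherwise its normalized indicator would be an admissible $\psi$.

By Lemma A1(b), every $V_a$ is at least $\varepsilon_0$. So each sensitive $\vartheta$ lies in one of these sets, and there are at most $|\mathcal A_{\ell+1}|^2\le2^b$ of them. □

We now treat all $N$ examples together, indexing them by superscripts. Let $\mathbf A_\ell=(A_\ell^i)_{i\le N}$. Let $\omega_\ell$ collect the following independent uniform variables:

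- the weights $\theta_1,\dots,\theta_{\ell-1}$;
- the signs $w^i_{\ell'}$ for all $i$ and all $\ell'\ge\ell$;
- all the variables $J^i_{\ell'}$, $c^i$, $u^i$ and $y^i$.

A *nonnegative $t$-junta* is a function

$$H(\omega_\ell,\mathbf A_\ell)=\sum_{Q\subseteq[N],\,|Q|\le t}\ \sum_{\zeta\in\mathcal A_\ell^Q}C_{Q,\zeta}(\omega_\ell)\,\mathbf 1\{\mathbf A_\ell|_Q=\zeta\},\qquad C_{Q,\zeta}\ge0 .$$

A function $F(\omega_\ell,\mathbf A_\ell)\in[0,1]$ is *$(t,\lambda,\epsilon)$-simple* if some such $H$ satisfies

$$H\le F\ \text{ everywhere},\qquad\mathbb E_{\omega_\ell}\max_{\mathbf A_\ell}\,(F-e^\lambda H)_+\le\epsilon .$$

Informally, $F$ inspects only $t$ of the values $A^i_\ell$. Averaging out block $\ell$ is the operator

$$(\mathcal T_\ell F)(\omega_{\ell+1},\mathbf A_{\ell+1})=\mathbb E_{w_\ell}\sum_{\mathbf A_\ell}F(\omega_\ell,\mathbf A_\ell)\prod_{i=1}^N\kappa_\ell\big(A^i_\ell\mid w^i_\ell\odot\theta_\ell[J^i_\ell],A^i_{\ell+1}\big).$$

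**Lemma A3.** *(Junta reduction) Let $F$ be $(t,\lambda,\epsilon)$-simple, with $t\le t_0$ and $\lambda+t_0\varepsilon_0\le\ln2$. For every integer $t'\ge\lfloor t/\Gamma\rfloor$, the function $\mathcal T_\ell F$ is*

$$\big(t',\ \lambda+t_0\varepsilon_0,\ \epsilon+2\cdot2^{-b(t'+1)/4}\big)\text{-simple}.$$

**Proof.** Let $H$ witness that $F$ is simple. Its coefficients are at most $1$ and do not depend on $\theta_\ell$.

Fix one term $(Q,\zeta)$, relabel $Q=\{1,\dots,j\}$, and fix all variables of $\omega_{\ell+1}$ except $\theta_\ell$. Write $\vartheta^i=\theta_\ell[J_\ell^i]$, $w^i=w^i_\ell$ and $a_i=A^i_{\ell+1}$. Let $\varphi_j(w^1,\dots,w^j)\in[0,1]$ be the average of $C_{Q,\zeta}$ over the block-$\ell$ signs outside $Q$. The image of this term under $\mathcal T_\ell$ is

$$Y=\mathbb E_w\Big[\varphi_j\prod_{i\le j}\kappa_\ell(\zeta_i\mid w^i\odot\vartheta^i,a_i)\Big].$$

*Decomposition.* We integrate out $w^j,\dots,w^1$ in turn. At stage $i$ we have a function $\varphi_i^I(w^1,\dots,w^i)\ge0$ for each $I\subseteq\{i+1,\dots,j\}$. It depends on $\theta_\ell$ only through $\vartheta^{i+1},\dots,\vartheta^j$, and on $a$ only through $a_I$. We start from $\varphi_j^\emptyset=\varphi_j$.

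Given $w^1,\dots,w^{i-1}$, regard $\varphi_i^I$ as a function of $w^i$. Form $V_a(\vartheta^i)$ for this function, with $A=\zeta_i$, and set

$$\varphi_{i-1}^{I}=\mathbf 1\{\vartheta^i\text{ not sensitive}\}\min_aV_a(\vartheta^i),\qquad\varphi_{i-1}^{I\cup\{i\}}=\mathbf 1\{\vartheta^i\text{ sensitive}\}\,V_{a_i}(\vartheta^i).$$

Sensitivity does not depend on $a_i$, so the stated dependencies are preserved. The two functions sum to a value between $V_{a_i}/(1+\varepsilon_0)$ and $V_{a_i}$. By induction,

$$\sum_{I\subseteq Q}\varphi_0^I\le Y\le e^{t_0\varepsilon_0}\sum_{I\subseteq Q}\varphi_0^I .\tag{A1}$$

*Large sets have small weight.* Fix $I$ and $a_I$, and follow the second moment over $(w,\theta_\ell)$ along the branch leading to $I$. Since $\kappa_\ell\le1$, each $V_a$ is at most the mean over $w^i$ of the function being integrated. A step with $i\notin I$ therefore does not increase the second moment.

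Let $o_i$ count the fields in which $J^i_\ell$ agrees with at least one of $J_\ell^{i+1},\dots,J_\ell^j$. Given $\vartheta^{i+1},\dots,\vartheta^j$, the vector $\vartheta^i$ has density at most $2^{o_i}$, and the function being integrated is fixed. By Lemma A2, a step with $i\in I$ multiplies the second moment by at most $2^{o_i-b}$. Hence

$$\mathbb E_{\theta_\ell}\varphi_0^I\le2^{(\sum_io_i-b|I|)/2}.$$

Now expose $J_\ell^j,\dots,J^1_\ell$ in this order. Each field repeats an exposed value with conditional probability at most $t/M$. Thus

$$\mathbb E\,2^{\sum_io_i}\le(1+t/M)^{tk}\le e^t,\qquad\text{and so}\qquad\mathbb E_{\omega_{\ell+1}}\varphi^I_0\le e^t2^{-b|I|/2}.$$

*Summation.* Let $H'$ be the sum of the $\varphi_0^I$ with $|I|\le t'$, over all $(Q,\zeta)$. It is a nonnegative $t'$-junta, and $H'\le\mathcal T_\ell H\le\mathcal T_\ell F$.

Let $R$ be the sum of the $\varphi_0^I$ over all $(Q,\zeta,I,a_I)$ with $|I|>t'$. It does not depend on $\mathbf A_{\ell+1}$. There are at most $(1+N|\mathcal A_\ell|)^t(1+|\mathcal A_{\ell+1}|)^t$ such tuples. Using $t\le\Gamma(t'+1)$ and $\Lambda^2\Gamma\le b/4$, we obtain

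$$\mathbb ER\le2^{\Lambda^2t}\,2^{-b(t'+1)/2}\le2^{-b(t'+1)/4}.$$

Finally, (A1) gives

$$\mathcal T_\ell F\le e^{\lambda+t_0\varepsilon_0}(H'+R)+\mathbb E_{w_\ell}\max_{\mathbf A_\ell}(F-e^\lambda H)_+ ,$$

which proves the lemma. □

Lemma A3 applies only when $t\le t_0$, which is far below $N$. The memory bound lets us apply it to intervals of growing length.

**Proposition A1.** *For uniform $\theta$, every $\tau$, every $(p,s,0)$-procedure satisfying Assumption 2, and every integer $0\le t_*\le t_1$,*

$$\Pr_{D_{\theta,\tau}}[\text{accept}]\le(1+o(1))(2\Lambda^2+1)^{t_*}\Pr_{D^0_\theta}[\text{accept}]+2^{-t_0/3}+2^{-b(t_*+1)/8}.$$

**Proof.** Fix the random string, and first use raw examples.

*Epochs.* Run the $p$ epochs side by side from arbitrary starting states. This gives a one-pass automaton with $W=2^{ps}$ states. Call a pair of start and end tuples accepting if the first epoch starts in the initial state, each later epoch starts where the previous one ends, and the last epoch accepts. At most one accepting pair is realized on any input. So the acceptance indicator is a sum of at most $W^2$ entries of the automaton's transition matrix on $[N]$.

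*Intervals.* For an interval $E\subseteq[N]$, let $\mathbf K_E^{0}$ be its transition matrix, a function of $(\omega_1,\mathbf A_1)$. Let $\mathbf K^{j}_E=\mathcal T_j\cdots\mathcal T_1\mathbf K^0_E$. These matrices are stochastic. They multiply over consecutive intervals, because the variables averaged out are conditionally independent across examples.

We claim that for $j\le\lfloor L/2\rfloor$ and $|E|=\Gamma^j$, every entry of $\mathbf K_E^j$ is $(t_1,\lambda_j,\epsilon_j)$-simple. Here both parameters are zero for $j=0$, and

$$\lambda_j=\Gamma\lambda_{j-1}+t_0\varepsilon_0,\qquad\epsilon_j=2\Gamma W^2\epsilon_{j-1}+2\cdot2^{-t_0}.$$

Every value of $\lambda$ in this proof is at most $(N+L)t_0\varepsilon_0=o(1)$.

For $j=0$, each entry is itself a nonnegative $1$-junta. For the inductive step, split $E$ into $\Gamma$ equal intervals, with matrices $\mathbf K_i$ at level $j-1$ and witnesses $\mathbf H_i\le\mathbf K_i$. Put $\varrho=e^{\lambda_{j-1}}$ and $\mathbf R_i=(\mathbf K_i-\varrho\mathbf H_i)_+$. Entrywise,

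$$\prod_i\mathbf H_i\le\prod_i\mathbf K_i\le\varrho^\Gamma\prod_i\mathbf H_i+\sum_i\Big(\prod_{i'<i}\varrho\mathbf H_{i'}\Big)\mathbf R_i\Big(\prod_{i'>i}\mathbf K_{i'}\Big).$$

The entries of $\prod_i\mathbf H_i$ are nonnegative $\Gamma t_1$-juntas. The $\mathbf H_i$ are substochastic and $\varrho^\Gamma\le2$. So each entry of the last sum is at most twice the sum of all entries of all the $\mathbf R_i$.

The entries of $\mathbf K_E^{j-1}$ are therefore $(\Gamma t_1,\Gamma\lambda_{j-1},2\Gamma W^2\epsilon_{j-1})$-simple. Lemma A3 with $t'=t_1$ proves the claim, since $b(t_1+1)/4\ge t_0$.

*The whole stream.* Take $j=\lfloor L/2\rfloor$ and $E=[N]$. Since $Lps=o(t_0)$, the averaged acceptance function is $(t_1,o(1),2^{-t_0/2})$-simple.

Apply Lemma A3 to this single function for each remaining block, replacing $t$ by $\max\{t_*,\lfloor t/\Gamma\rfloor\}$. The size reaches $t_*$ after $O(1/\alpha)$ steps, which is fewer than $L/2$. The final function $F(\omega_{L+1},\mathbf A_{L+1})$ is $(t_*,o(1),\epsilon)$-simple, with

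$$\epsilon=2^{-t_0/2}+2L\,2^{-b(t_*+1)/4}.$$

Let $H$ be its witness, and let $\tilde{\mathbf A}$ be uniform and independent of $\omega=\omega_{L+1}$. Since the coefficients of $H$ are nonnegative, every $\mathbf A$ satisfies

$$H(\omega,\mathbf A)\le|\mathcal A_{L+1}|^{t_*}\,\mathbb E_{\tilde{\mathbf A}}H(\omega,\tilde{\mathbf A})\le|\mathcal A_{L+1}|^{t_*}\,\mathbb E_{\tilde{\mathbf A}}F(\omega,\tilde{\mathbf A}).$$

The raw acceptance probability is $\mathbb EF(\omega,\mathbf A)$ with $A^i=u^i_{\tau_{c^i}}$. The acceptance probability under $D^0_\theta$ is $\mathbb EF(\omega,\tilde{\mathbf A})$. So the former is at most $(1+o(1))|\mathcal A_{L+1}|^{t_*}$ times the latter, plus $\epsilon$.

By Lemma A1(a), passing from raw examples to $D_{\theta,\tau}$ multiplies probabilities by at most $(1-2L\,2^{-\Lambda^2/2})^{-N}=1+o(1)$. Averaging over the random string completes the proof. □

For a client-side model $g$, let $\delta_{c,j}(g)$ be the total variation distance between the law of $(u_j,g(\mathbf a_C))$ and the product of its marginals, when row $c$ of $\mathbf a_C$ carries a uniform $u$.

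**Lemma A4.** *(Accuracy) On $D_{\theta,\tau}$, every predictor based on $(g(\mathbf a_C),\mathbf a_S)$ has accuracy at most*

$$\frac12+\frac1q\sum_c\delta_{c,\tau_c}(g)+o(1).$$

*On $D_\theta^0$, every classifier has accuracy at most $\frac12+o(1)$.*

**Proof.** By Lemma A1(a), we may assume $A_1=\sum_\ell h(v_\ell)+A_{L+1}$, at a cost of $O(L\eta)=o(1)$ in total variation. The observed variables $\tilde w=yw$, $\tilde u=yu$, $J$ and $c$ are then uniform and independent of $y$.

Reveal $(\tilde w,J,c)$ to the predictor and condition on them. The offset equals $m_y-\tilde u_{\tau_c}$, where

$$m_y=y\Big(1-\sum_\ell h\big(y\tilde w_\ell\odot\theta_\ell[J_\ell]\big)\Big).$$

Since $h(v)+h(-v)\in\{0,-1\}$, the integers $m_{+1}$ and $m_{-1}$ differ by at most $L+2$.

Replacing $(\tilde u_{\tau_c},g)$ by independent copies changes the law of the observation by at most $\delta_{c,\tau_c}$ for each label. The laws for the two labels are thus within

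$$2\delta_{c,\tau_c}+\frac{L+2}{2\Lambda^2+1}$$

in total variation. The best accuracy exceeds $\frac12$ by half their distance.

Under $D_\theta^0$, the offset is $m_y-yA_{L+1}$, where $yA_{L+1}$ is uniform and independent of $(y,\tilde w,\tilde u,J,c)$. The same argument applies with $g$ the identity and no $\delta$ term. □

**Proof of Theorem 1.** The first statement is Lemma A4. For the second, apply Proposition A1 with $t_*=0$ to the procedure and to its complement. □

**Proof of Corollary 1.** The lower bound follows from Theorem 1, because $D_\theta^0$ does not depend on $\tau$.

For the upper bound, run two perceptrons. Each uses the server features and one of the two client features. By the perceptron mistake bound [23], the one using feature $\tau$ makes at most $G^2\|\mathbf x^*\|^2\le G^2P$ mistakes. By Lemma A4, the other errs on each fresh example with conditional probability at least $1/3$. After $6\lceil G^2P\rceil$ examples, Azuma's inequality shows that it has made more than $G^2P$ mistakes with probability $1-o(1)$. All weights are integers of $O(\log P)$ bits. □

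**Proof of Theorem 2.** Call $g$ *useful for $\tau$* if $\frac1q\sum_c\delta_{c,\tau_c}(g)\ge2\gamma$. By Lemma A4, accuracy $\frac12+3\gamma$ requires a useful $g$. Usefulness does not depend on $\theta$.

Fix $g$ and $c$. The coordinates of $u$ are independent, so $\sum_jI(u_j;g)\le\gamma^2d$ bits. Pinsker's inequality and Cauchy–Schwarz give $\frac1d\sum_j\delta_{c,j}\le\gamma$. By Hoeffding's inequality,

$$\Pr_\tau[g\text{ is useful for }\tau]\le e^{-2\gamma^2q}.\tag{A2}$$

Fix the random string. Hardwire each of the at most $2^B$ feedback transcripts into the procedure. This produces feedback-free procedures, one of which reproduces the actual output on any given run.

For each such procedure and each $\tau$, apply Proposition A1 to the test that accepts when the output is useful for $\tau$. Take $t_*=\lfloor16q/b\rfloor\le t_1$. Then $(2\Lambda^2+1)^{t_*}\le2^{\gamma^2q/2}$, and the two additive terms sum to at most $2^{-q}$.

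Under $D_\theta^0$ the output is independent of $\tau$, so (A2) applies. Averaging over $\tau$ and summing over transcripts bounds the probability of a useful output by

$$2^{\gamma^2q}\big(2\cdot2^{\gamma^2q/2}e^{-2\gamma^2q}+2^{-q}\big)\le3\cdot2^{-\gamma^2q}.\qquad\square$$

**Proof of Corollary 2.** By averaging, the conclusion of Theorem 2 holds for some fixed $(\theta,\tau)$. Each misclassified example has loss at least $\ln2$. Scaling up $\mathbf x^*$ drives the loss to zero. □

### Appendix A.2. Convergence with Server-Side Feedback

**Proof of Theorem 3.** Put $\mathbf x^\circ=\ln(3/\varepsilon)\,\mathbf x^*$, so that $f(\mathbf x^\circ;\xi)\le\varepsilon/3$ almost surely.

A round subtracts from $\mathbf x^t$ the step $\mu$ times the average of $nK$ gradients. Each gradient is evaluated at a point $\tilde{\mathbf x}$ within $\sqrt2\mu G$ of $\mathbf x^t$. The sample losses are convex and $G$-Lipschitz, so

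$$\langle\nabla f(\tilde{\mathbf x};\xi),\mathbf x^t-\mathbf x^\circ\rangle\ge f(\mathbf x^t;\xi)-\varepsilon/3-3\mu G^2 .$$

Given $\mathbf x^t$, each sample is distributed as the average of the $D_i$. Therefore

$$\mathbb E\|\mathbf x^{t+1}-\mathbf x^\circ\|^2\le\mathbb E\|\mathbf x^t-\mathbf x^\circ\|^2-2\mu\big(\mathbb Ef(\mathbf x^t)-\varepsilon/3\big)+7\mu^2G^2 .$$

Summing over $t$ and using convexity gives

$$\mathbb Ef(\bar{\mathbf x})\le\frac\varepsilon3+\frac{P\ln^2(3/\varepsilon)}{2\mu T}+\frac72\mu G^2\le\varepsilon .$$

The activation satisfies $|z_f|\le T\mu G^2\le T$, so its rounding takes $O(\log T)$ bits. An error after rounding requires an unrounded margin of at most $\frac12$, and hence a loss of at least $\ln(1+e^{-1/2})>\frac13$. The expected error is thus at most $3\varepsilon$. □

Corollary 3 follows by substituting $G^2=O(P^\alpha\log^4P)$.
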